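# Superlevel sets of spiked random polynomials and threshold complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the superlevel sets of the spherical pure $p$-spin Hamiltonian $H$ perturbed by a deterministic homogeneous polynomial $T$ of degree $k$. For finitely many orthogonal spikes, Piccolo showed that a set of spikes carries a zero-complexity region exactly when its total weight is at most a threshold. These sets form a simplicial complex, and we ask whether this complex describes the shape of the landscape. We prove that the high superlevel sets are homotopy equivalent to threshold complexes of this form, for any number $r\le N$ of spikes. This follows from a general theorem. If the gradient of $T$ points in subexponentially many directions, then above an explicit energy $T+H$ equals an explicit increasing function of $T$, up to a diffeomorphism of the sphere and a vanishing uniform error. The theorem covers all signals of rank $o(N)$, of any strength. For $k\ge p$, the explicit energy is the ground state energy of $H$, and it cannot be lowered.

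## 1. Introduction

In this paper, we determine the topology of the upper part of a spiked random landscape on the unit sphere $\mathbb S=\mathbb S^{N-1}$. Complexity functions indicate at which energies and overlaps critical points can occur. They do not show which peaks are joined at a given height, or which cycles the joining paths form. We answer these questions by comparing the landscape with its deterministic part.

### 1.1. Model and main results

Fix integers $p,k\ge3$ and let

$$f_N=T+H,\qquad H(\sigma)=\frac1{\sqrt N}\sum_{i_1,\dots,i_p=1}^N G_{i_1\dots i_p}\,\sigma_{i_1}\cdots\sigma_{i_p}.$$

The $G_{i_1\dots i_p}$ are i.i.d. standard Gaussians, and the signal $T=T_N$ is a deterministic homogeneous polynomial of degree $k$. The main example is

$$T(\sigma)=\sum_{i=1}^r\lambda_i\langle u_i,\sigma\rangle^k,\qquad \lambda_1\ge\dots\ge\lambda_r>0,\quad u_1,\dots,u_r\text{ orthonormal}.\tag{1.1}$$

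This is the equal-degree model of Piccolo [14]. Our $f_N$ and $\lambda_i$ are $\sqrt2$ times those of [14], and we allow $r$ and the $\lambda_i$ to depend on $N$.

For a set $S$ of spikes, put $\eta(S)=\sum_{i\in S}\lambda_i^{-2/(k-2)}$. By [14, Section 2.3], the annealed complexity has a zero at large overlaps with support $S$ exactly when $\eta(S)\le\eta_c$, for an explicit constant $\eta_c$. This condition passes to subsets, so it defines a simplicial complex. Our question is the following.

*Is this complex visible in the topology of $f_N$?*

We show that it is. Above an explicit energy $E_*$, and away from the levels at which the complex changes, $\{f_N\ge E\}$ is homotopy equivalent to $\{S:\eta(S)\le\eta_E\}$ for an explicit $\eta_E$. For even $k$, the vertices carry signs. After removing the points where the signal is too small, the same description holds for all $\eta_E<\eta_c$.

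The mechanism requires neither orthogonality nor finite rank. For a large class of signals, we construct a random diffeomorphism $\phi$ of $\mathbb S$ such that

$$f_N\circ\phi=\mathcal E(T)+o(1)\qquad\text{uniformly above }E_*.\tag{1.2}$$

Here $\mathcal E(\lambda)$ is the ground state energy of the model with one spike of strength $\lambda$.

### 1.2. Motivation

For a spiked Wigner matrix, the Baik–Ben Arous–Péché transition [4] sends each large eigenvalue $\lambda$ of the signal to an outlier near $\lambda+1/\lambda$. A tensor of rank $r$ can have exponentially many eigenvalues in $r$, and they may be degenerate. Relation (1.2) is a version of this transition for the whole landscape. A single scalar map transports the ground state, the mountain passes and the persistence diagrams in every degree.

The noise is of order one, together with its first two derivatives, and it has exponentially many critical points. Thus (1.2) does not follow from stability under small perturbations.

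### 1.3. Related work

The complexity of $H$ was computed by Auffinger, Ben Arous and Černý [2], and its concentration was proved by Subag [18]. The mean Euler characteristic of excursion sets was studied in [1]. With a strong linear field there are only two critical points [5, 9, 10], so the nontrivial superlevel sets are discs.

For one spike, the complexity was studied in [7, 16], and the ground state in [11] for $k=p$ and in [3] for general $k$. The function $\mathcal E$ is taken from these works. For several spikes, [14] gives the annealed complexity at fixed rank, and [15] derives equations for the limiting overlaps of critical points of the likelihood. These results concern critical points and do not determine the homotopy type of superlevel sets.

The closest topological result is due to Siu [17]. It computes the persistent homology of (1.1) **without noise**, and names the topology of general spin glasses as an open direction. The homotopy type of threshold complexes is also known [13]. We include short proofs of the noiseless statements that we use. Our contribution is the passage to the noisy landscape.

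### 1.4. Outline of proofs

We turn on the noise gradually, through $T+sH$ with $s\in[0,1]$. Along this path, a critical value moves with velocity $H(\sigma)$. We show that, at all high critical points simultaneously, $H(\sigma)$ is close to a universal function of $s$ and of the critical value. A reparametrization of the levels therefore makes all high critical values almost stationary. Moser's path method [12] then produces $\phi$. We never need to construct or count the critical points.

For the estimate on $H(\sigma)$, we view a critical point of $T+sH$ as a critical point of $H$ in the linear field $\hat\nabla T(\sigma)/s$, and take a union bound over a net of fields. This requires a first moment bound for approximate critical points. The idea of controlling such points through annealed estimates is due to Huang and Sellke [10]; we give a direct proof of the version we need. Our hypothesis on $T$ is modelled on the low-complexity gradient condition of Chatterjee and Dembo [8].

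### 1.5. Overview

Section 2 states the results, and Section 3 contains the probabilistic estimates. Section 4 treats general signals, and Section 5 treats orthogonal spikes. The appendix analyzes the complexity function and verifies the examples.

## 2. Main results

We write $\nabla,\nabla^2$ for Riemannian derivatives, $\hat\nabla$ for the Euclidean gradient, and $\vee$ for the maximum. A statement holds *with overwhelming probability* (w.o.p.) if, for some $c>0$ and all large $N$, it holds on an event of probability at least $1-e^{-cN}$.

### 2.1. The landscape up to a change of coordinates

Let $\Omega(t)=\int\log|t-y|\,\mu_{\rm sc}(dy)$, where $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$. Put $d_p=\sqrt{p(p-1)}$ and

$$\Theta(x)=\tfrac12+\tfrac12\log(p-1)-\tfrac{x^2}2+\Omega(px/d_p).$$

This function is strictly decreasing on $(0,\infty)$. Its positive zero $E_0$ is the limiting ground state energy of $H$, and $E_0>E_\infty:=2d_p/p$ [2].

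**Definition 2.1.** Let $\ell=p\vee k$, and set

$$a_c=\frac1{\sqrt{\ell-1}},\quad m_c=\sqrt{1-a_c^2},\quad x_c=\sqrt p\,a_c,\quad w_c=\sqrt p\Big(\frac1{a_c}-a_c\Big),\quad \lambda_c=\frac{w_c}{k\,m_c^k}.$$

For $\lambda\ge\lambda_c$, define

$$\mathcal E(\lambda)=\max_{m_c\le m\le1}\Big\{\lambda m^k+\sqrt{p(1-m^2)}\Big\}.$$

This is an increasing bijection onto $[E_c,\infty)$, where $E_c=x_c+w_c/k$. Finally, put

$$E_*=E_0\vee E_c,\qquad\lambda_*=\mathcal E^{-1}(E_*).$$

Up to normalization, $\lambda_c$ is the threshold of [14], and $\eta_c=\lambda_c^{-2/(k-2)}$. If $k\ge p$, then $E_c=2\sqrt{p(k-1)}/k\le E_\infty$, so $E_*=E_0$.

**Definition 2.2.** The sequence $(T_N)$ has *low complexity* if, for every $\delta>0$, there are sets $\mathcal V_N\subset\mathbb S$ of size $e^{o(N)}$ such that

$$\operatorname{dist}\Big(\frac{\hat\nabla T(\sigma)}{|\hat\nabla T(\sigma)|},\mathcal V_N\Big)\le\delta\qquad\text{whenever }\sigma\in\mathbb S\text{ and }|\hat\nabla T(\sigma)|\ge\delta.$$

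It is *bounded* if $\sup_N\max_{\mathbb S}|T_N|<\infty$.

**Lemma 2.3.** *The following signals have low complexity.*

1. *Any $T_N$ that depends on $o(N)$ linear forms.*
2. *The signal (1.1) with $r\le N$, if all but $o(N)$ of the $\lambda_i$ are at most $\Lambda_N=o(N^{(k-2)/2})$.*
3. *A sum $\sum_{i\le r}\lambda_i\langle u_i,\sigma\rangle^k$ of polynomially many terms, if $|\lambda_i|\le\Lambda_N$, $\sum_i\langle u_i,\sigma\rangle^2\le B_N$ on $\mathbb S$, and $\Lambda_N^2B_N^k=o((N/\log N)^{k-2})$.*

To reach the threshold $\lambda_c$, we also consider the truncated landscape

$$\tilde f_N=T+\min(H,x_c),\qquad\text{for which}\qquad\{\tilde f_N\ge E\}=\{f_N\ge E,\ T\ge E-x_c\}.$$

For $k\le p$ and $E=E_c$, the added constraint is the condition $\tau\ge\tau_c$ of [14].

**Theorem 2.4.** *Let $(T_N)$ have low complexity and let $\varepsilon>0$. W.o.p. there are diffeomorphisms $\phi,\psi$ of $\mathbb S$, isotopic to the identity, such that for all $\sigma\in\mathbb S$,*

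$$\big|f_N(\phi(\sigma))\vee E_*-\mathcal E(T(\sigma)\vee\lambda_*)\big|\le\varepsilon,\tag{2.1}$$

$$\big|\tilde f_N(\psi(\sigma))\vee E_c-\mathcal E(T(\sigma)\vee\lambda_c)\big|\le\varepsilon.\tag{2.2}$$

The theorem assumes no bound on the size of $T$ and no nondegeneracy of its critical points.

To illustrate it, let $\mathsf c(f)=\sup_{A\in\mathcal F}\min_Af$, where $\mathcal F$ is any isotopy-invariant family of nonempty compact sets. Then (2.1) gives

$$\mathsf c(f_N)\vee E_*=\mathcal E(\mathsf c(T)\vee\lambda_*)+o(1).$$

For the family of points and a single spike, this is the ground state formula of [3, 11]. In [3] it is proved above an implicitly defined threshold, computed numerically as $3.619$ for $(p,k)=(3,3)$ and $4.243$ for $(p,k)=(4,3)$. Both values agree with our explicit threshold, which is $k\lambda_*$ in that normalization.

At regular levels the comparison is exact. Call $\lambda$ *uniformly regular* if there is $\varepsilon_0>0$ such that, for all $N$, we have $|\nabla T|\ge\varepsilon_0$ on $\{|T-\lambda|\le\varepsilon_0\}$.

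**Theorem 2.5.** *Let $(T_N)$ be bounded and of low complexity. Let $\lambda>\lambda_c$ be uniformly regular, and put $E=\mathcal E(\lambda)$. The following hold w.o.p.*

1. *If $\lambda>\lambda_*$, then $\{f_N\ge E\}$ is ambient isotopic to $\{T\ge\lambda\}$.*
2. *The set $\{\tilde f_N\ge E\}$ is homotopy equivalent to $\{T\ge\lambda\}$.*

### 2.2. Orthogonal spikes and threshold complexes

**Definition 2.6.** For the signal (1.1), let $\eta_i=\lambda_i^{-2/(k-2)}$. For odd $k$, let $K(\eta)$ be the simplicial complex whose faces are the sets $S\subset\{1,\dots,r\}$ with $\eta(S)\le\eta$. For even $k$, its faces are the same sets with a sign chosen for each element, so that it is a subcomplex of the boundary of the cross-polytope. For $E\ge E_c$, put

$$\eta_E=\mathcal E^{-1}(E)^{-2/(k-2)}.$$

As $E$ decreases to $E_c$, the value $\eta_E$ increases to $\eta_c$.

**Theorem 2.7.** *Let $T$ be given by (1.1), with any $r=r_N\le N$.*

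1. *Suppose that $\lambda_1=O(1)$, that $E>E_c$, and that $\inf_N\min_S|\eta(S)-\eta_E|>0$. Then w.o.p. $\{\tilde f_N\ge E\}\simeq K(\eta_E)$. If $E>E_*$, then w.o.p.*
$$\{f_N\ge E\}\simeq K(\eta_E).$$
2. *Suppose only the hypothesis of Lemma 2.3(2), and let $\varepsilon>0$. W.o.p. the filtrations $(\{f_N\ge E\})_{E>E_*}$ and $(K(\eta_E))_{E>E_*}$ are $\varepsilon$-interleaved up to homotopy. The same holds for $\tilde f_N$ and $E>E_c$.*

Interleaving means that there are maps $\{f_N\ge E+\varepsilon\}\to K(\eta_E)$ and $K(\eta_{E+\varepsilon})\to\{f_N\ge E\}$ that commute with the inclusions up to homotopy, and whose compositions are homotopic to inclusions.

The complexes can be described completely. Let $j(S)$ be the smallest positive integer not in $S$, and set $\eta_{r+1}=\infty$. Call $S$ *essential* if $\eta(S)\le\eta<\eta(S)+\eta_{j(S)}$.

**Proposition 2.8** (cf. [13, 17]). *For $\eta\ge\eta_1$, the complex $K(\eta)$ is homotopy equivalent to a wedge of spheres. For odd $k$, each essential $S$ with $1\notin S$ contributes one sphere of dimension $|S|-1$. For even $k$, each essential $S$ contributes $2^{|S|-j(S)+1}$ such spheres.*

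For example, take $k$ odd and $N$ spikes of the same fixed strength. If $E>E_*$ and $j<\eta_E/\eta_1<j+1$ for an integer $j\ge1$, then $\{f_N\ge E\}$ is w.o.p. homotopy equivalent to a wedge of $\binom{N-1}j$ spheres of dimension $j-1$.

In general, a set $S$ contributes cells of dimension $|S|-1$ at the level $\mathcal E(\eta(S)^{-(k-2)/2})$. Only single spikes create components of $K(\eta_E)$. This is a topological counterpart of the numerical observation in [14] that critical points correlated with several spikes appear to be saddles.

### 2.3. Optimality of the assumptions

Below $E_0$, the topology changes abruptly.

**Proposition 2.9.** *Let $(T_N)$ be bounded and of low complexity, and let $E\in(E_\infty,E_0)$. There is $\gamma>0$ with the following property. For every $\varepsilon>0$, with probability tending to one, at least $e^{N(\Theta(E)-\varepsilon)}$ components of $\{f_N\ge E-\gamma\}$ meet $\{f_N\ge E\}$.*

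For one spike, each superlevel set of $T$ has at most two components. Hence, when $k\ge p$, the level $E_*=E_0$ in (2.1) cannot be lowered, even if $\mathcal E$ is replaced by another nondecreasing function.

The scale $N^{(k-2)/2}$, which is also the known threshold for gradient dynamics when $k=p$ [6], cannot be improved in general. Take $k$ even, $r=N$ and $\lambda_i=\lambda N^{(k-2)/2}$ with $\lambda>\lambda_*$. Then $\min T=\lambda$, attained at $v=N^{-1/2}\sum_iu_i$. The bound (2.1) would give $\min f_N\ge\mathcal E(\lambda)-\varepsilon$, whereas $f_N(v)\to\lambda<\mathcal E(\lambda)$.

We do not claim that $E_*$ is optimal when $E_c>E_0$, and we do not treat spikes of different degrees.

## 3. Background

### 3.1. The spherical $p$-spin Hamiltonian

We use the following known facts.

**(F1)** [2, 14] At a fixed $\sigma$, we have $H(\sigma)\sim\mathcal N(0,1/N)$, $\nabla H(\sigma)\sim\mathcal N(0,\frac pNI_{N-1})$, and $\nabla^2H(\sigma)=d_pW-pH(\sigma)I$. Here $W$ is a GOE matrix of size $N-1$ whose entries have variance $(1+\delta_{ij})/N$. The variables $H(\sigma)$, $\nabla H(\sigma)$ and $W$ are independent.

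**(F2)** [2, Theorem 2.8], [18, Corollary 2] For $u>0$, the mean number of critical points of $H$ with value above $u$ is $e^{N\Theta(u)+o(N)}$. For $u\in(E_\infty,E_0)$, this number divided by its mean tends to one in probability.

In particular, for each $\theta>0$, w.o.p. $\max_{\mathbb S}|H|\le E_0+\theta$.

By polarization, the multilinear form of a homogeneous polynomial is bounded by a constant, depending only on the degree, times the supremum of the polynomial on $\mathbb S$. Hence on the event $\mathcal G=\{\max|H|\le E_0+1\}$, the function $H$ and its first three Euclidean derivatives are bounded on the unit ball by a constant $L=L(p)$.

**Lemma 3.1.** *There is a function $\omega$, with $\omega(\kappa)\to0$ as $\kappa\to0$, such that for $\kappa>0$ and $j\in\{1,2\}$, uniformly for bounded $y$,*

$$\frac1{jN}\log\mathbb E\det\big(|d_pW-y|+\kappa\big)^j\le\log d_p+\Omega(y/d_p)+\omega(\kappa)+o(1).$$

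*Proof.* The function $\varphi(t)=\log(|d_pt-y|+\kappa)$ is $d_p/\kappa$-Lipschitz. By the Hoffman–Wielandt inequality, $X=\operatorname{Tr}\varphi(W)$ is an $O(1/\kappa)$-Lipschitz function of the underlying standard Gaussians. Hence $\log\mathbb Ee^{jX}\le j\,\mathbb EX+O(\kappa^{-2})$. Wigner's theorem gives $\mathbb EX/N=\int\varphi\,d\mu_{\rm sc}+o(1)$. Finally, $\int\log(1+\kappa/|d_pt-y|)\,\mu_{\rm sc}(dt)\to0$ as $\kappa\to0$, uniformly in $y$, because $\mu_{\rm sc}$ has a bounded density. ∎

### 3.2. A first moment bound for approximate critical points

Define

$$\Sigma_0(x,m,\beta)=\tfrac12+\tfrac12\log(p-1)-\frac{\beta^2(1-m^2)}{2p}-\frac{x^2}2+\Omega\Big(\frac{px+\beta m}{d_p}\Big),$$

and put $\Sigma=\Sigma_0+\frac12\log(1-m^2)$. Let $\nu$ be the uniform probability measure on $\mathbb S$. Write $A^\theta$ for the closed $\theta$-neighbourhood of a set $A\subset\mathbb S\times\mathbb R$.

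**Lemma 3.2.** *For $R>0$ and $\theta\in(0,1)$, there is $\delta_1>0$ such that the following holds for all large $N$. Let $\beta\in[0,R]$, $v\in\mathbb S$ and $F=H+\beta\langle v,\cdot\rangle$, and let $A\subset\mathbb S\times[-L,L]$ be compact. Then*

$$\mathbb P\big(\mathcal G\cap\{\exists\sigma:|\nabla F(\sigma)|\le\delta_1,\ (\sigma,H(\sigma))\in A\}\big)\le e^{\theta N}\int_{A^\theta}e^{N\Sigma_0(x,\langle\sigma,v\rangle,\beta)}\,\nu(d\sigma)\,dx.$$

*Proof.* Let $\kappa$ be small in terms of $p,R,\theta$, and put $\rho=\kappa^4$ and $\delta_1=\kappa^6$. Let $V_\rho$ be the volume of a ball of radius $\rho$ in $\mathbb R^{N-1}$. With $d\sigma$ the surface measure, consider

$$Z=\frac1{V_\rho}\int_{\mathbb S}\mathbf 1_{\{|\nabla F(\sigma)|\le(1+\kappa)\rho\}}\,\mathbf 1_{\{(\sigma,H(\sigma))\in A^\theta\}}\det\big(|\nabla^2F(\sigma)|+2\kappa\big)\,d\sigma.$$

We claim that $Z\ge1$ on the event in the statement. Let $\sigma_0$ be a point as in that event, and put $M=\nabla^2F(\sigma_0)$. The ellipsoid

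$$Y=\{y\perp\sigma_0:\ |(|M|+\kappa)y|\le\rho\}$$

has volume $V_\rho/\det(|M|+\kappa)$ and lies in $\{|y|\le\kappa^3\}$. For $y\in Y$, put $\sigma_y=\sqrt{1-|y|^2}\,\sigma_0+y$.

Viewed as a map into $\mathbb R^N$, the gradient $\nabla F$ has derivative $My-\langle\nabla F(\sigma_0),y\rangle\sigma_0$ at $\sigma_0$ in the direction $y$. Taylor's formula on $\mathcal G$ gives, with $C=C(p,R)$,

$$|\nabla F(\sigma_y)|\le2\delta_1+|My|+C|y|^2\le\rho+(2+C)\kappa^6\le(1+\kappa)\rho.$$

Extend the Hessians by zero in the normal direction. They then differ by at most $C\kappa^3\le\kappa$ in operator norm, so Weyl's inequality for singular values gives

$$\det(|\nabla^2F(\sigma_y)|+2\kappa)\ge\det(|M|+\kappa).$$

Also $(\sigma_y,H(\sigma_y))\in A^\theta$. Since $y\mapsto\sigma_y$ does not decrease volume, the claim follows.

It remains to bound $\mathbb EZ$. Write $m=\langle\sigma,v\rangle$. By (F1), $\nabla F(\sigma)$ is independent of $H(\sigma)$ and of $\nabla^2F(\sigma)=d_pW-(pH(\sigma)+\beta m)I$. Moreover,

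$$\frac{\mathbb P(|\nabla F(\sigma)|\le(1+\kappa)\rho)}{V_\rho}\le(1+\kappa)^N\Big(\frac N{2\pi p}\Big)^{\frac{N-1}2}\exp\Big\{-\frac N{2p}\big(\beta^2(1-m^2)-4R\rho\big)\Big\}.$$

Now integrate over the value of $H(\sigma)$, apply Lemma 3.1, and use $|\mathbb S|=e^{o(N)}(2\pi e/N)^{N/2}$. For small $\kappa$, this bounds $\mathbb EZ$ by the right-hand side in the statement. Markov's inequality completes the proof. ∎

## 4. Proofs of the main results

### 4.1. Preliminary remarks

For $w\ge0$, define $a(w)\in(0,1]$ by $w=\sqrt p\,(1/a-a)$, and set $a(\infty)=0$. This function is strictly decreasing, and $a(w_c)=a_c$. Put

$$J(a)=\frac{\sqrt p}k\Big((k-1)a+\frac1a\Big),\qquad\text{so that}\qquad J(a(w))=\sqrt p\,a(w)+\frac wk.$$

The function $J$ is a decreasing bijection from $(0,a_c]$ onto $[E_c,\infty)$. Its inverse is continuous, monotone and bounded, hence uniformly continuous.

For $s\in[0,1]$ and $\lambda\ge\lambda_c$, let

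$$\mathcal E_s(\lambda)=\max_{0\le a\le a_c}\big\{\lambda(1-a^2)^{k/2}+s\sqrt p\,a\big\}.$$

This interpolates between the identity at $s=0$ and $\mathcal E$ at $s=1$. The maximizer $a_s(\lambda)$ solves $k\lambda a(1-a^2)^{(k-2)/2}=s\sqrt p$. The left-hand side has positive derivative on $[0,a_c)$ and equals $\sqrt p\,\lambda/\lambda_c$ at $a_c$. Thus $a_s(\lambda)$ and $\mathcal E_s(\lambda)$ are smooth on $[0,1]\times(\lambda_c,\infty)$, and

$$\partial_\lambda\mathcal E_s=(1-a_s^2)^{k/2}\in[m_c^k,1],\qquad\partial_s\mathcal E_s=\sqrt p\,a_s\in[0,x_c].\tag{4.1}$$

For $s>0$ we also have

$$\mathcal E_s(\lambda)/s=\mathcal E(\lambda/s)=J(a_s(\lambda)).\tag{4.2}$$

Note that $x_c\le E_\infty<E_0$.

Fix $\varepsilon>0$ and put $\theta=\varepsilon m_c^k/2$. We treat two cases together.

- **Case I.** Let $\lambda_\circ=\lambda_*$ and $\chi(x)=x$.
- **Case II.** Let $\lambda_\circ=\lambda_c$. Let $\chi$ be smooth, with $0<\chi'\le1$, $\chi\le x_c+\theta$, and $\chi(x)=x$ for $x\le x_c$.

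Define

$$F_s=T+s\chi(H),\qquad g_s=\mathcal E_s^{-1}\big(F_s\vee\mathcal E_s(\lambda_c)\big).$$

The function $g$ is continuous on $[0,1]\times\mathbb S$ and smooth on $\{g>\lambda_c\}$. On that set, $g_s$ and $F_s$ have the same critical points, and (4.1) gives

$$\partial_sg_s=\frac{\chi(H)-\sqrt p\,a_s(g_s)}{(1-a_s(g_s)^2)^{k/2}}.\tag{4.3}$$

In Case I we have $F_1=f_N$. In Case II we have $\tilde f_N\le F_1\le\tilde f_N+\theta$.

### 4.2. Proof of the results for general signals

We need three results. The first is deterministic.

**Lemma 4.1** (Flow). *Let $g$ be continuous on $[0,1]\times\mathbb S$ and smooth near $D=\{g\ge\bar\lambda\}$. Suppose that $|\partial_sg_s|<\varepsilon$ at each point of $D$ where $\nabla g_s=0$. Then there is an isotopy $(\phi_s)$, starting at the identity, with*

$$|(g_1\circ\phi_1)\vee\bar\lambda-g_0\vee\bar\lambda|\le\varepsilon.$$

*If in addition $\lambda>\bar\lambda$ is a regular value of every $g_s$, then $\phi_1$ can be chosen to map $\{g_0\ge\lambda\}$ onto $\{g_1\ge\lambda\}$.*

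**Proposition 4.2** (Energy of critical points). *Let $(T_N)$ have low complexity and let $\varepsilon_1\in(0,1)$. W.o.p. the following holds for all $\sigma\in\mathbb S$ and $\mu\ge0$ such that*

$$\nabla T(\sigma)+\mu\nabla H(\sigma)=0,\qquad T(\sigma)\ge\varepsilon_1.$$

*Put $w=kT(\sigma)/\mu\in(0,\infty]$, $v=\hat\nabla T(\sigma)/|\hat\nabla T(\sigma)|$, $m=\langle\sigma,v\rangle$ and $\xi=\sigma-mv$.*

*(a) If $w\le w_c$, then $H(\sigma)+w/k\le E_*+\varepsilon_1$.*

*(b) If $w\ge w_c$, then*

$$|H(\sigma)-\sqrt p\,a(w)|\le\varepsilon_1,\qquad|1-m^2-a(w)^2|\le\varepsilon_1,$$

*and $|\langle\xi,\hat\nabla T(y)\rangle|\le\varepsilon_1(1+|\hat\nabla T(y)|)$ for all $y\in\mathbb S$.*

**Lemma 4.3** (Interpolation). *Let $(T_N)$ have low complexity and let $\varepsilon'>0$. In both cases, w.o.p., every $(s,\sigma)$ with $\nabla F_s(\sigma)=0$ and $\lambda:=g_s(\sigma)\ge\lambda_\circ+\varepsilon$ satisfies*

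$$|\chi(H(\sigma))-\sqrt p\,a_s(\lambda)|\le\varepsilon'.\tag{4.4}$$

*If $(T_N)$ is also bounded, then there is $v\in\mathbb S$ with*

$$|T(v)-\lambda|+|\nabla T(v)|\le\varepsilon'.\tag{4.5}$$

We first deduce the theorems, and then prove these three results.

*Proof of Theorem 2.4.* Apply Lemma 4.3 with $\varepsilon'=\theta$. By (4.3), $|\partial_sg_s|\le\varepsilon/2$ at all critical points in $\{g\ge\lambda_\circ+\varepsilon\}$. Lemma 4.1 with $\bar\lambda=\lambda_\circ+\varepsilon$ gives $\phi_1$ such that

$$|(g_1\circ\phi_1)\vee\lambda_\circ-T\vee\lambda_\circ|\le2\varepsilon.$$

Since $\mathcal E$ is increasing and $1$-Lipschitz,

$$|(F_1\circ\phi_1)\vee\mathcal E(\lambda_\circ)-\mathcal E(T\vee\lambda_\circ)|\le2\varepsilon.$$

Case I gives (2.1) with error $2\varepsilon$. Case II gives (2.2) with error $2\varepsilon+\theta\le3\varepsilon$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

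*Proof of Theorem 2.5.* Use Case I for part 1 and Case II for part 2. Choose $\varepsilon\le\varepsilon_0/2$ with $\lambda\ge\lambda_\circ+2\varepsilon$, and take $\varepsilon'<\min(\theta,\varepsilon_0/2)$. By (4.5), no $g_s$ has a critical value in $[\lambda-\varepsilon,\lambda+\varepsilon]$. By Lemma 4.1, $\{F_1\ge E\}$ is ambient isotopic to $\{T\ge\lambda\}$. This proves part 1.

For part 2, it remains to remove the smoothing. By (4.1), $F_1$ has no critical value in $[E-\theta,E]$. Write $\tilde f_N=\min(f_N,T+x_c)$, and call one of these two functions *active* at a point if it attains the minimum there. We claim that on $D'=\{E-\theta\le\tilde f_N\le E\}$, no convex combination of the active gradients vanishes.

Otherwise, $\nabla T+\mu\nabla H=0$ at some $\sigma\in D'$, with $\mu\in[0,1]$. There $T\ge E-\theta-x_c\ge w_c/k+\theta$, so $w\ge w_c+k\theta$. Proposition 4.2(b), with $\varepsilon_1$ small, gives $H(\sigma)<x_c$. Hence only $f_N$ is active, and $f_N=F_1$ near $\sigma$. Then $\sigma$ is a critical point of $F_1$ with value in $[E-\theta,E]$, a contradiction.

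At each point of $D'$, we can therefore choose a tangent vector along which all active functions have derivative greater than one. A function that is inactive at a point is inactive nearby. A partition of unity thus gives a smooth vector field along whose flow $\tilde f_N$ increases at rate at least one on $D'$. So $\{\tilde f_N\ge E-\theta\}$ deformation retracts onto $\{\tilde f_N\ge E\}$. The same holds for $F_1$. In the chain

$$\{\tilde f_N\ge E\}\subset\{F_1\ge E\}\subset\{\tilde f_N\ge E-\theta\}\subset\{F_1\ge E-\theta\},$$

both compositions of two consecutive inclusions are homotopy equivalences. Hence each inclusion is a homotopy equivalence. ∎

*Proof of Lemma 4.1.* By compactness, there is $\rho>0$ such that $|\partial_sg_s|<\varepsilon$ on $D\cap\{|\nabla g_s|^2\le\rho\}$. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to zero near $0$ and to one on $[1,\infty)$. Near $D$, set

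$$X_s=-\zeta\big(|\nabla g_s|^2/\rho\big)\,\partial_sg_s\,\frac{\nabla g_s}{|\nabla g_s|^2}.$$

Extend $X$ smoothly using a cutoff equal to one on $D$, and let $\phi_s$ be its flow. While a trajectory lies in $D$,

$$\frac d{ds}\,g_s(\phi_s(\sigma))=(1-\zeta)\,\partial_sg_s\in[-\varepsilon,\varepsilon].$$

So $s\mapsto g_s(\phi_s(\sigma))\vee\bar\lambda$ is $\varepsilon$-Lipschitz.

If $\lambda$ is regular for all $s$, decrease $\rho$ so that $\zeta=1$ on a neighbourhood of $\{g=\lambda\}$. Then a trajectory can neither reach nor leave the level $\lambda$, which gives the second statement. ∎

*Proof of Proposition 4.2.* We work on $\mathcal G$. We will choose a large $R$, then a small $\delta\le\varepsilon_1/2$, and then take $\mathcal V=\mathcal V_N$ from Definition 2.2.

Put $\beta=|\hat\nabla T(\sigma)|/\mu$. Euler's identity gives $m>0$, $w=\beta m$ and $|\hat\nabla T(\sigma)|\ge k\varepsilon_1$. In particular, some $v_0\in\mathcal V$ lies within $\delta$ of $v$. If $\mu>0$, then $\sigma$ is a critical point of $H+\beta\langle v,\cdot\rangle$. If $\mu=0$, then $\sigma=v$.

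*Large fields.* Suppose that $\beta>R$. Then $|\xi|=\sqrt{1-m^2}\le L/R$. For large $R$, it follows that

$$|\sigma-v|\le2L/R,\qquad w\ge R/2>w_c,\qquad a(w)\le2\sqrt p/R.$$

By a union bound, w.o.p. $\max_{\mathcal V}|H|\le\varepsilon_1/2$, and then $|H(\sigma)|\le\varepsilon_1/2+L(2L/R+\delta)$. Thus (b) holds once $R$ is large and $\delta$ is small. We now fix $R$.

*Bounded fields.* Suppose that $\beta\le R$, and put $z=\max_{v'\in\mathcal V}|\langle\xi,v'\rangle|$. The last inequality in (b) holds whenever $z\le\varepsilon_1/2$.

Let $\mathcal K$ be the compact set of $(x,m,\beta,z)\in[-L,L]\times[0,1]\times[0,R]\times[0,1]$ for which, with $w=\beta m$, one of the following holds:

- $w\le w_c$ and $x+w/k\ge E_*+\varepsilon_1$;
- $w\ge w_c$ and $\max\{|x-\sqrt p\,a(w)|,\ |1-m^2-a(w)^2|,\ 2z\}\ge\varepsilon_1$.

It suffices to show that w.o.p. no pair $(\sigma,\mu)$ has $(H(\sigma),m,\beta,z)\in\mathcal K$.

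By Lemma A.1, the upper semicontinuous function $\Sigma-z^2/2$ is negative on $\mathcal K$. Hence, for some $\theta_0>0$, it is at most $-\theta_0$ on the closed $\theta_0$-neighbourhood $\mathcal K'$ of $\mathcal K$ in $\mathbb R\times[-1,1]\times\mathbb R\times[0,1]$. Let $\theta_1\le\theta_0/2$ be small. Take $\delta_1$ from Lemma 3.2 for the parameters $R,\theta_1$, and require $\delta\le\min(\theta_1,\delta_1/(R+1))$.

Suppose that a pair has its parameters in $\mathcal K$. Choose $\beta_0\in\delta\mathbb Z\cap[0,R]$ within $\delta$ of $\beta$. Then the gradient of $H+\beta_0\langle v_0,\cdot\rangle$ at $\sigma$ has norm at most $\delta_1$.

For any $(\sigma,x)$, let $\pi(\sigma,x)$ be the quadruple $(x,m,\beta_0,z)$ with $m$ and $z$ computed from $v_0$ instead of $v$. This quadruple is Lipschitz in $(\sigma,x,\beta_0,v_0)$ with an absolute constant $C$. Our point therefore satisfies

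$$(\sigma,H(\sigma))\in A:=\{(\sigma,x):|x|\le L,\ \operatorname{dist}(\pi(\sigma,x),\mathcal K)\le2C\delta\}.$$

If $\theta_1$ is small enough, then $\pi(A^{\theta_1})\subset\mathcal K'$.

Under $\nu$, the overlap $m=\langle\sigma,v_0\rangle$ has density at most $\sqrt N(1-m^2)^{(N-3)/2}$. Given $m$, the vector $\sigma-mv_0$ is uniform on a sphere of radius at most one in $v_0^\perp$. Hence

$$\nu(z\ge t\mid m)\le2|\mathcal V|e^{-(N-1)t^2/2}.$$

For each $(x,m)$, apply this with the least $t$ such that $(x,m,\beta_0,t)\in\mathcal K'$. Since $\Sigma_0$ is bounded on $\mathcal K'$, we obtain

$$\int_{A^{\theta_1}}e^{N\Sigma_0}\,d\nu\,dx\le C'\sqrt N\,|\mathcal V|\,e^{-(N-3)\theta_0}.$$

By Lemma 3.2, the probability associated with $(\beta_0,v_0)$ is at most $e^{-N\theta_0/2+o(N)}$. There are $e^{o(N)}$ choices of $(\beta_0,v_0)$, so a union bound completes the proof. ∎

*Proof of Lemma 4.3.* We apply Proposition 4.2 with a small $\varepsilon_1<\theta$ and with $\mu=s\chi'(H(\sigma))\in[0,1]$. We first show that its hypothesis holds, that $w>w_c$, and that $\mu=s$ and $\chi(H(\sigma))=H(\sigma)$.

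In Case I, we may assume $H\le E_0+\theta$. By (4.1), the function $s\mapsto\mathcal E_s(\lambda)-sE_0$ is decreasing, and $\mathcal E(\lambda)\ge E_*+2\theta$. Therefore

$$T(\sigma)=\mathcal E_s(\lambda)-sH(\sigma)\ge\mathcal E(\lambda)-E_0-\theta\ge\theta.$$

If $s=0$, then $w=\infty$. If $s>0$, then (4.2) gives $H(\sigma)+w/k=\mathcal E(\lambda/s)\ge E_*+2\theta$, and Proposition 4.2(a) forces $w>w_c$.

In Case II, we have $\mathcal E_s(\lambda)\ge\lambda m_c^k+sx_c\ge w_c/k+2\theta+sx_c$. Thus $T(\sigma)\ge w_c/k+\theta$ and $w\ge w_c+k\theta$. By Proposition 4.2(b),

$$H(\sigma)\le\sqrt p\,a(w_c+k\theta)+\varepsilon_1<x_c$$

for small $\varepsilon_1$. So $\chi(H(\sigma))=H(\sigma)$ and $\mu=s$.

For the rest of this proof, $o(1)$ denotes a quantity that tends to zero with $\varepsilon_1$, uniformly in $N$, $s$ and $\sigma$. If $s>0$, then $H(\sigma)+w/k=J(a_s(\lambda))$ by (4.2). Hence

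$$|J(a(w))-J(a_s(\lambda))|=|\sqrt p\,a(w)-H(\sigma)|\le\varepsilon_1.$$

Uniform continuity of $J^{-1}$ gives $a(w)=a_s(\lambda)+o(1)$. If $s=0$, both quantities vanish. Together with Proposition 4.2(b), this proves (4.4), and it also gives

$$m^2=1-a_s(\lambda)^2+o(1),\qquad T(\sigma)=\lambda(1-a_s(\lambda)^2)^{k/2}+o(1).\tag{4.6}$$

Now let $(T_N)$ be bounded, and let $\mathsf T$ be the symmetric $k$-linear form of $T$. By Proposition 4.2(b), $\mathsf T(\xi,y,\dots,y)=o(1)$ uniformly in $y\in\mathbb S$. By polarization, $\mathsf T(\xi,\cdot,\dots,\cdot)$ has norm $o(1)$. Expanding $\sigma=mv+\xi$, we get

$$\hat\nabla T(\sigma)=m^{k-1}\hat\nabla T(v)+o(1),\qquad T(\sigma)=m^kT(v)+o(1).$$

The vector $\hat\nabla T(\sigma)$ is parallel to $v$, and $m\ge m_c-o(1)$. So the first identity gives $\nabla T(v)=o(1)$. The second identity and (4.6) give $T(v)=\lambda+o(1)$. This proves (4.5). ∎

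### 4.3. Proof of the optimality result

*Proof of Proposition 2.9.* Put $c_0=p(E-E_\infty)/2$. Let $\theta>0$ and then $\delta>0$ be small, put $u=E+\theta$, and take $\mathcal V_N$ from Definition 2.2. Call a critical point $\sigma$ of $H$ with $H(\sigma)>u$ *good* if

$$H(\sigma)\le u+\theta,\qquad\max_{v\in\mathcal V_N}|\langle\sigma,v\rangle|\le\delta,\qquad\nabla^2H(\sigma)\preceq-c_0I.$$

For some $c>0$, the mean number of critical points above $u$ that are not good is at most $e^{N(\Theta(u)-c)}$. We check the three conditions in turn.

- For the first, use (F2) and the strict monotonicity of $\Theta$.
- For the second, rotational invariance multiplies the mean count by at most $2|\mathcal V_N|e^{-N\delta^2/2}$.
- Failure of the third requires $\|W\|>2+c_0/d_p$, which has exponentially small probability. Apply the Kac–Rice formula on the values in $(u,u+\theta]$, the Cauchy–Schwarz inequality, and Lemma 3.1 with $j=2$ and small $\kappa$.

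By (F2) and Markov's inequality, there are $e^{N\Theta(u)+o(N)}$ good points with probability tending to one.

At a good point, $\langle\sigma,\hat\nabla T(y)\rangle=O(\delta)$ for all $y\in\mathbb S$. By polarization, $T(\sigma+y)=T(y)+O(\delta)$ for $|y|\le1$. So $f_N(\sigma)\ge E$ if $\delta$ is small compared with $\theta$.

Since $k\ge3$, there is $\rho>0$, independent of $\theta$ and $\delta$, such that on $\mathcal G$ every $\sigma'$ at geodesic distance $d\le\rho$ from $\sigma$ satisfies

$$H(\sigma')\le H(\sigma)-c_0d^2/4,\qquad f_N(\sigma')\le E+2\theta+O(\delta)-c_0d^2/4.$$

The first bound shows that distinct good points are more than $\rho$ apart. Put $\gamma=c_0\rho^2/8$. For small $\theta$ and $\delta$, the second bound gives $f_N<E-\gamma$ at distance exactly $\rho$ from each good point. Thus the good points lie in distinct components of $\{f_N\ge E-\gamma\}$. Taking $\theta$ small in terms of $\varepsilon$ completes the proof. ∎

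## 5. Analysis of the model with orthogonal spikes

Throughout this section, $T$ is given by (1.1). For $v\in\mathbb S$, we write $m_i=\langle u_i,v\rangle$.

**Lemma 5.1.** *The complexes $K(\eta)$ embed in $\mathbb S$, compatibly with their inclusions, so that $K(\lambda^{-2/(k-2)})$ is a deformation retract of $\{T\ge\lambda\}$ for every $\lambda>0$.*

*Proof.* Write $v=v'+v''$, where $v'=\sum_im_iu_i$ for even $k$ and $v'=\sum_i(m_i\vee0)u_i$ for odd $k$. If $T(v)>0$, then $v'\ne0$. For $t\in[0,1]$, we have $T(v'+tv'')\ge T(v)$ and $|v'+tv''|\le1$. Normalizing this path retracts $\{T\ge\lambda\}$ onto its intersection with $\{v''=0\}$.

The coordinates $y_i=\operatorname{sgn}(m_i)m_i^2$ identify $\{v''=0\}$ with the simplex for odd $k$, and with the boundary of the cross-polytope for even $k$. In these coordinates, $T=\sum_i\lambda_i|y_i|^{k/2}$ is convex on each face. On a face with support $S$, its minimum is attained at the relative interior point $|y_i|=\eta_i/\eta(S)$ and equals $\eta(S)^{-(k-2)/2}$.

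The faces contained in $\{T\ge\lambda\}$ are therefore those of $K(\lambda^{-2/(k-2)})$. On any other face, the minimizer lies outside $\{T\ge\lambda\}$. By convexity, pushing radially from the minimizer to the boundary does not decrease $T$. Doing this in decreasing order of dimension gives the retraction. ∎

*Proof of Theorem 2.7.* Part 2 follows from Lemma 2.3, Theorem 2.4 and Lemma 5.1. Indeed, for $E>E_*$, the bound (2.1) gives

$$\phi^{-1}\{f_N\ge E+\varepsilon\}\subset\{T\ge\mathcal E^{-1}(E)\},\qquad\phi\{T\ge\mathcal E^{-1}(E+\varepsilon)\}\subset\{f_N\ge E\},$$

and (2.2) gives the corresponding inclusions for $\tilde f_N$.

For part 1, the signal is bounded. By Theorem 2.5 and Lemma 5.1, it suffices to show that $\lambda=\mathcal E^{-1}(E)$ is uniformly regular.

Complete the $u_i$ to an orthonormal basis, with $\lambda_i=0$ for $i>r$. Suppose that $|T(v)-\lambda|\le\varepsilon_0$ and $|\nabla T(v)|\le\varepsilon_0$, with $\varepsilon_0$ small. Then

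$$\sum_im_i^2\big(\lambda_im_i^{k-2}-T(v)\big)^2\le\varepsilon_0^2.$$

Let $S=\{i:\lambda_im_i^{k-2}\ge\lambda/2\}$. The inequality gives $\sum_{i\notin S}m_i^2=O(\varepsilon_0^2)$. For $i\in S$, the overlap $|m_i|$ is bounded below because $\lambda_1=O(1)$. Hence $\lambda_im_i^{k-2}=\lambda+O(\varepsilon_0)$, that is,

$$m_i^2=(1+O(\varepsilon_0))\,\eta_i/\eta_E.$$

Summing over $S$ gives $\eta(S)=\eta_E+O(\varepsilon_0)$, with constants independent of $N$. This contradicts the hypothesis when $\varepsilon_0$ is small. ∎

*Proof of Proposition 2.8.* Let $K'$ be the complex on the spikes $2,\dots,r$ with threshold $\eta-\eta_1$. Let $A\subset K(\eta)$ be the cone over $K'$ with apex $1$ for odd $k$, and the suspension of $K'$ with apices $\pm1$ for even $k$.

The faces outside $A$ are those whose support $S$ is essential and avoids $1$. Since $\eta_1$ is the smallest weight, the boundary of each such face lies in $K'$, which is contractible within $A$. Each of these faces therefore adds a sphere of dimension $|S|-1$ as a wedge summand.

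For odd $k$, the cone $A$ is contractible, and the proof is complete. For even $k$, each such support carries $2^{|S|}$ faces. The essential sets containing $1$ correspond to the essential sets of $K'$, with the same multiplicities. We conclude by induction on $r$, regarding the empty complex as a sphere of dimension $-1$. ∎

## Appendix A. Auxiliary results

Part (a) of the next lemma is the zero-complexity computation of [3, 5, 7, 14] in different variables. Part (b) provides the explicit level $E_*$.

**Lemma A.1.** *Let $x\in\mathbb R$, $m\in[0,1]$, $\beta\ge0$ and $w=\beta m$. Suppose that $\Sigma(x,m,\beta)\ge0$.*

*(a) If $w\ge w_c$, then $\Sigma=0$, $x=\sqrt p\,a(w)$ and $1-m^2=a(w)^2$.*

*(b) If $w\le w_c$, then $x+w/k\le E_*$.*

*Proof.* Write $a=a(w)$, $q=1-m^2$ and $t=(px+w)/d_p$. For fixed $w>0$, the terms of $\Sigma$ that depend on $q$ are

$$\tfrac12\log q-\frac{w^2q}{2p(1-q)}.$$

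This is strictly concave in $q$, with maximum $\log a-(1-a^2)/2$ at $q=a^2$. Therefore

$$\Sigma(x,m,\beta)\le\Phi(x,w):=\tfrac12\log(p-1)+\log a+\tfrac{a^2}2-\tfrac{x^2}2+\Omega(t),$$

with equality only if $q=a^2$. For $w=0$ the inequality also holds, and $\Phi(x,0)=\Theta(x)$.

The function $\Omega$ is $C^1$, and $\Omega(t)-t^2/4$ is concave. Since $p>2$, it follows that $\Phi$ is strictly concave in $x$.

For $t\ge2$, define $b\in(0,(p-1)^{-1/2}]$ by

$$px+w=\sqrt p\,\big((p-1)b+1/b\big).$$

Then $\Omega(t)=\frac12(p-1)b^2-\log b-\frac12\log(p-1)$ and $\Omega'(t)=\sqrt{p-1}\,b$. A direct computation gives

$$\partial_x\Phi=-\frac{a-b}{\sqrt p}\Big(1+\frac1{ab}\Big),\qquad\partial_w\Phi=-\frac{a-b}{\sqrt p}.\tag{A.1}$$

Define $w_p\le w_c$ by $a(w_p)=(p-1)^{-1/2}$. If $w\ge w_p$ and $x=\sqrt p\,a$, then $t\ge2$ and $b=a$, so $\Phi=0$ and $\partial_x\Phi=0$. By strict concavity, the conclusion of (a) holds for all $w\ge w_p$.

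*Proof of (b) for $k\le p$.* Fix $E>E_*$, and define $w_E>w_c$ by $J(a(w_E))=E$. It suffices to prove that

$$\Psi(w):=\Phi(E-w/k,w)<0\qquad\text{for }0\le w<w_E.$$

We have $\Psi(0)=\Theta(E)<0$ and $\Psi(w_E)=0$.

Along this line, $t$ is affine and nonincreasing in $w$. At $w_E$ we have $t>2$ and $b=a<a_c$. So $b$ is defined and nondecreasing on $[0,w_E]$, and $a>b$ on $[0,w_E)$. By (A.1),

$$\Psi'(w)=\frac{(a-b)\big(1-(k-1)ab\big)}{k\sqrt p\,ab}.$$

Both functions

$$\log a=-\operatorname{arsinh}\frac w{2\sqrt p},\qquad\log b=-\operatorname{arcosh}\frac t2-\tfrac12\log(p-1)$$

are convex in $w$. Hence $\{w\in[0,w_E]:(k-1)ab<1\}$ is an interval, and it contains $w_E$. The function $\Psi$ is nonincreasing to the left of this interval and strictly increasing on it. Thus $\Psi<0$ on $[0,w_E)$.

*Proof of (b) for $k>p$.* Here $E_*=E_0$. If $w\le w_p$, the case $k=p$ gives $x+w/k\le x+w/p\le E_0$. If $w_p\le w\le w_c$, then $x=\sqrt p\,a$ by the argument for (a). Since $J$ is increasing on $[a_c,1]$,

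$$x+w/k=J(a)\le J\big((p-1)^{-1/2}\big)\le E_\infty<E_0.\qquad∎$$

*Proof of Lemma 2.3.* The unit sphere of a subspace of dimension $o(N)$ has a $\delta$-net of size $e^{o(N)}$. It therefore suffices to show that $\hat\nabla T(\sigma)$ lies within $o(1)$ of one of $e^{o(N)}$ deterministic subspaces of dimension $o(N)$, uniformly in $\sigma$. This is immediate in case 1.

In cases 2 and 3, write $\hat\nabla T(\sigma)=k\sum_i\lambda_im_i^{k-1}u_i$ with $m_i=\langle u_i,\sigma\rangle$. In case 2, set $B_N=1$. Keep the $n$ terms with the largest $|m_i|$, together with the $o(N)$ exceptional terms in case 2. The other terms have $m_i^2\le B_N/n$, so their sum has norm at most

$$k\Lambda_NB_N^{1/2}\Big(\sum m_i^{2k-2}\Big)^{1/2}\le k\Lambda_NB_N^{k/2}\,n^{-(k-2)/2}.$$

The hypotheses allow us to make this $o(1)$, with $n=o(N)$ in case 2 and $n=o(N/\log N)$ in case 3. In both cases, there are $e^{o(N)}$ choices of the retained terms. ∎
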